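# Distributed Low-rank Subspace Segmentation with Optimal Block Size and Many Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace segmentation sorts data points into low-dimensional subspaces while discarding outliers. The DFC-LRR algorithm of Talwalkar, Mackey, Mu, Chang and Jordan scales the Low-Rank Representation (LRR) program to large datasets by solving it on random blocks of columns. For $n$ points whose clean part has rank $r$ and coherence $\mu$, its known guarantee needs three things: blocks of order at least $(\mu r)^3\log n$, an outlier fraction $O(1/(\mu r))$, and outliers whose span is independent of the span of the clean data. We improve all three for the same algorithm. We determine the optimal block size up to a constant factor; it is independent of $n$, and of order $\mu r\log r$ for well-conditioned data. We remove the independence assumption, and we allow the outlier fraction to approach one when the outliers are dispersed. Finally, we prove a transfer principle: on any dataset where LRR succeeds with a margin, DFC-LRR also succeeds, with a block size that does not grow with $n$.

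## 1 Introduction

Images of faces, trajectories of moving objects and many other kinds of visual data concentrate near a few low-dimensional subspaces. *Subspace segmentation* is the task of assigning each point to its subspace when some of the points belong to none. Liu et al. [12, 13] approach it through the *low-rank representation* (LRR) program

$$\min_{Z,S}\ \|Z\|_*+\lambda\|S\|_{2,1}\quad\text{subject to}\quad M=MZ+S, \tag{1}$$

where the columns of $M\in\mathbb R^{m\times n}$ are the data. To reduce the cost of (1), Talwalkar et al. [16] introduced DFC-LRR, which solves one subproblem for each of $n/l$ random blocks of $l$ columns.

Their main theorem shows that DFC-LRR is exact with high probability. It has three limitations:

- The required block size is at least of order $\beta^{-4}(\mu r)^3\log n$, where $\beta\le1$ measures conditioning, and it diverges as the outlier fraction approaches its threshold.
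- That threshold is only $O(\beta^2/(\mu r))$.
- The span of the outliers must meet the span of the clean points only at the origin. For generic outliers this fails once there are more than $m-r$ of them, which is typical when $n\gg m$.

We leave the algorithm unchanged and make three contributions.

**Block size:** Under the hypotheses of [16], failure probability $\delta$ is achieved by
$$l=O\big(\mu r\,[\log r+\beta^{-2}\log(1/\delta)]\big),$$
all the way up to the threshold. No choice of $\lambda$ improves this order (Theorems 2 and 4).

**Outliers:** Our guarantee does not assume independence of the spans. It also replaces the outlier fraction by a spectral quantity that can be smaller by a factor of order $m$. With Gaussian outliers and well-conditioned clean data, an *inlier* fraction of order $\mu r/m$ suffices (Corollary 3).

**Transfer:** If the optimality conditions of (1) certify recovery with strict inequalities, for whatever reason, then DFC-LRR succeeds with a block size free of $n$ and $m$ (Theorem 5). No model for the data is needed.

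The oracle problem and the dual certificates we use originate with Xu, Caramanis and Sanghavi [18] and with Liu, Xu and Yan [13]. Column sampling for the dictionary-free Outlier Pursuit program of [18] was studied by Li and Haupt [11] and by Rahmani and Atia [15], the latter with sample sizes almost independent of $n$. Spectral measures of outlier spread appear, for other programs, in the alignment statistic of Lerman et al. [10] and the ambiguity condition of Zhang et al. [19]. Exact recovery from subsampled clustering relaxations is studied in [2, 14]. None of these results covers DFC-LRR, whose dictionary contains the outliers. To our knowledge, [16] is the best previous guarantee for it.

Section 2 describes the problem and the algorithm, Section 3 states our results, and Section 4 concludes. The proofs are in the appendices.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The sum and the maximum of the column norms are $\|\cdot\|_{2,1}$ and $\|\cdot\|_{2,\infty}$. The compact SVD of $M$ is $U_M\Sigma_MV_M^\top$, and its pseudoinverse is $M^+$. Columns are denoted by lower-case letters, as in $m_j$, and $M_J$ consists of the columns indexed by $J$. The condition number of a matrix is the ratio of its largest and smallest nonzero singular values. The letters $c,c'$ denote positive absolute constants.

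## 2 Divide-and-Conquer Segmentation

### 2.1 Subspace Segmentation via LRR

We observe $M=L_0+S_0$, where $L_0$ and $S_0$ have disjoint column supports. Let $\mathcal L=\operatorname{range}(L_0)$ have dimension $r\ge1$. The support $\mathcal I$ of $S_0$ has size $\gamma n$ and indexes the *outliers*, none of which lies in $\mathcal L$. All other columns are *inliers*. When the inliers come from independent subspaces, the projector onto the row space of $L_0$ is block diagonal, and this is the basis of segmentation [4].

Earlier analyses [13, 16] assume
$$\operatorname{range}(L_0)\cap\operatorname{range}(S_0)=\{0\}. \tag{2}$$
We do not. Our target is the $r$-dimensional space
$$\mathcal V=M^+\mathcal L\subseteq\mathbb R^n .$$

Condition (2) is equivalent to $\ker M\subseteq\ker L_0$, that is, to the row space of $L_0$ lying in that of $M$. In that case $M^+L_0V_{L_0}=M^+MV_{L_0}=V_{L_0}$. So **under (2), $\mathcal V$ is the row space of $L_0$**, which is the target of [16].

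Without (2), that row space cannot be the column space of a solution $Z$. Indeed, every solution has its columns in the row space of $M$, since projecting onto that space preserves feasibility and otherwise lowers $\|Z\|_*$. Nothing is lost by aiming at $\mathcal V$. We have $M\mathcal V=\mathcal L$, and the outliers are the columns outside $\mathcal L$. Hence $\mathcal V$ yields $\mathcal I$, $L_0$ and the row space of $L_0$ in $O(mnr)$ operations.

### 2.2 Divide-Factor-Combine LRR (DFC-LRR)

Let $l$ divide $n$, and put $t=n/l$. The algorithm of [16] has three steps.

**D step:** Split the columns of $M$ uniformly at random into blocks $C_1,\dots,C_t$ of $l$ columns each.

**F step:** For each block $C=C_i$, in parallel, find a solution $(\hat Z_i,\hat S_i)$ of
$$\min_{Z,S}\ \|Z\|_*+\lambda\|S\|_{2,1}\quad\text{subject to}\quad C=MZ+S. \tag{3}$$

**C step:** Return the projection $\hat Z^{\rm proj}$ of $[\hat Z_1,\dots,\hat Z_t]$ onto the column space of $\hat Z_1$.

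Call (3) *exact* if, in every solution, $Z$ has column space $\mathcal V$ and $S$ is supported precisely on the outliers of the block. The matrices $\hat Z^{\rm proj}$ and $\hat Z_1$ have the same column space. We therefore say that DFC-LRR *succeeds* if the first subproblem is exact. Under (2), success implies the conclusion of [16]. To make all $t$ subproblems exact, replace $\delta$ by $\delta/t$ in the guarantees below.

## 3 Theoretical Analysis

### 3.1 Conditions for Correctness

Let $V\in\mathbb R^{n\times r}$ be an orthonormal basis of $\mathcal V$.

**Definition 1 (Coherence).** $L_0$ is *$(\mu_0,r)$-coherent* if it has rank $r$ and $\|V_{L_0}^\top\|_{2,\infty}^2\le\mu_0r/n$. We write $\mu=(1-\gamma)\mu_0$. Necessarily $\mu\geq1$.

**Definition 2 (Relative well-definedness).** $M$ is *$\beta$-RWD* if $\|(M^+)^\top V\|\le1/(\beta\|M\|)$.

Under (2) this is the definition in [13, 16]. Since $M^\top(M^+)^\top V=V$, we always have $\beta\le1$. We quote the previous guarantee with the RWD hypothesis and the threshold that are given in the appendix of [16].

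**Theorem 1 ([16]).** *Assume (2). Let $L_0$ be $(\mu_0,r)$-coherent, let $M$ be $\beta$-RWD, and let*
$$\gamma<\gamma_0:=\frac{324\beta^2}{324\beta^2+49(11+4\beta)^2\mu r}.$$
*If $\lambda=3/(7\|M\|\sqrt{\gamma_0l})$ and $l\ge c\,\mu r\log(4n/\delta)/(\gamma_0-\gamma)^2$, then with probability at least $1-\delta$ the column space of $\hat Z^{\rm proj}$ is the row space of $L_0$.*

Because $\gamma_0\le\beta^2/(18\mu r)$, this block size is at least of order $\beta^{-4}(\mu r)^3\log(n/\delta)$.

### 3.2 High Probability Subspace Segmentation

Outliers that point in different directions do less harm than outliers that agree. The next definition quantifies this.

**Definition 3 (Dispersion).** Let $\mathcal F\subseteq\mathcal I$ be a set of outliers, each at an angle of at least $45^\circ$ to $\mathcal L$. Let $\tilde S$ have columns $m_j/\|m_j\|$ for $j\in\mathcal F$, and let $\kappa$ be the ratio of the largest to the smallest norm $\|m_j\|$ over $j\in\mathcal F$. Put $\Lambda=3+\log(1+\log\kappa)$, or $\Lambda=1$ if $\mathcal F$ is empty. The outliers are *$(\alpha,\Lambda)$-dispersed* if, for some such $\mathcal F$,
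$$|\mathcal I\setminus\mathcal F|+\Lambda^2\|\tilde S\|^2\le\alpha n .$$

Taking $\mathcal F=\emptyset$ shows that *every* set of outliers is $(\gamma,1)$-dispersed. Our main theorem follows.

**Theorem 2.** *Let $L_0$ be $(\mu_0,r)$-coherent, let $M$ be $\beta$-RWD, and let the outliers be $(\alpha,\Lambda)$-dispersed. Suppose that $\tau>0$ satisfies*
$$\alpha\le\tau\le\gamma^*:=\frac{\beta^2}{2(3+\beta)^2\mu_0r},$$
*and set $\lambda=3/(7\|M\|\sqrt{\tau l})$. Then DFC-LRR succeeds except with probability at most*
$$r\exp\Big(-\frac{l}{7\mu_0r}\Big)+\frac{10\Lambda^2\gamma}{\tau}\exp\Big(-\frac{\tau l}{100\Lambda^2}\Big). \tag{4}$$

Theorem 2 contains Theorem 1. If $\gamma\le\gamma_0$, then
$$\gamma_0=(1-\gamma_0)\frac{324\beta^2}{49(11+4\beta)^2\mu r}\le\frac{324\beta^2}{49(11+4\beta)^2\mu_0r}\le\gamma^*.$$
So we may take $(\alpha,\Lambda)=(\gamma,1)$ and $\tau=\gamma_0$, which gives the same $\lambda$. The failure probability is then at most $\delta$ once
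$$l\ge\max\big\{7\mu_0r\log(2r/\delta),\ 100\gamma_0^{-1}\log(20/\delta)\big\}.$$
This bound involves neither $n$ nor the gap $\gamma_0-\gamma$, and it does not require (2).

For dispersed outliers, $\gamma$ can far exceed $\gamma^*$.

**Corollary 3.** *Let $L_0$ be $(\mu_0,r)$-coherent with condition number $\chi_0$, and let $r\le m/4$. Let the outliers be $\gamma n\ge16m$ independent $N(0,\sigma^2I_m)$ vectors, where $m\sigma^2$ is at most the mean squared norm of the inliers. Suppose that*
$$\frac{\gamma}{1-\gamma}\le\frac{c\,m}{\chi_0^2\,\mu r}.$$
*With probability at least $1-c'e^{-cm}$ over the outliers, Theorem 2 applies with $\beta=1/(5\chi_0)$, $\tau=\gamma^*$ and $\Lambda\le4$. DFC-LRR then succeeds with probability at least $1-\delta$ whenever $l\ge c'\chi_0^2\mu_0r\log(m/\delta)$.*

Theorem 1 never applies in this model, because the outliers span $\mathbb R^m$. For bounded $\chi_0$ and $\mu$, the required inlier fraction has the order $r/m$ known for the single-subspace methods of [7, 10].

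### 3.3 Optimality of the Block Size

Both terms of (4) are necessary.

**Theorem 4.** *Let $r\ge2$ and $d\ge1$ be integers, and let $\beta\in(0,1]$ and $\mu_0>1$ be rational. Suppose that $\gamma:=d\gamma^*/9\le1-1/\mu_0$. For each $l$ there are arbitrarily large $n$ and a matrix $M$ with the following properties.*

1. *$M$ has outlier fraction $\gamma$ and satisfies (2). It meets the hypotheses of Theorem 2 with $(\alpha,\Lambda)=(\gamma^*,3)$. If $d=1$, it also meets those of Theorem 1.*
2. *For every $\lambda>0$, the column space of $\hat Z^{\rm proj}$ differs from $\mathcal V$ with probability at least $\frac15\min\{1,(r-1)e^{-2l/(\mu_0r)}\}$.*
3. *If $l\ge1/\gamma^*$, this probability is also at least $\frac15\min\{1,d\,e^{-415\gamma^*l}\}$.*

Consider all instances with these parameters, and the least block size beyond which DFC-LRR succeeds on each of them with probability $1-\delta$. For $\delta$ below an absolute constant, Theorems 2 and 4 show that this size is
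$$\Theta\big(\mu_0r\,[\log r+\beta^{-2}\log(d/\delta)]\big).$$
The case $d=1$ gives the optimal order under the hypotheses of Theorem 1.

### 3.4 From LRR to DFC-LRR

Theorem 2 verifies one sufficient condition for recovery. We now start from the necessary conditions instead.

Suppose that (1), with parameter $\lambda_0$, has a solution $(\hat Z,\hat S)$ in which $\hat Z$ has column space $\mathcal V$ and $\hat S$ has support $\mathcal I$. Write $\hat Z=U\Sigma\bar V^\top$ for the compact SVD. By convex duality there is a matrix $Q$ such that
$$M^\top Q=U\bar V^\top+W,\qquad U^\top W=0,\qquad W\bar V=0,\qquad q_j=\lambda_0\hat s_j/\|\hat s_j\|\ \ (j\in\mathcal I),$$
and such that the following inequalities hold with $\epsilon=0$:
$$\|W\|\le1-\epsilon,\qquad\max_{j\notin\mathcal I}\|q_j\|\le(1-\epsilon)\lambda_0,\qquad\|(\bar V^\top)_{\mathcal I}\|^2\le1-\epsilon. \tag{5}$$

**Definition 4 (Margin).** LRR *succeeds with margin $\epsilon\in(0,1)$* if some such $Q$ satisfies (5).

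**Theorem 5.** *Suppose that LRR with parameter $\lambda_0$ succeeds with margin $\epsilon$. Let $K=n\lambda_0^2\|M\|^2$, and let $\chi$ be the condition number of $\hat Z$. Then DFC-LRR with $\lambda=\lambda_0\sqrt{n/l}$ succeeds with probability at least $1-\delta$ whenever*
$$l\ge c\,\chi K^4\epsilon^{-9}\log(2/\delta).$$
*Under (2), $\chi\le\epsilon^{-1/2}$.*

The theorem makes no separate assumption on coherence, RWD or the outliers. The quantity $K$ is determined by the user's choice of $\lambda_0$ and equals $9/(49\tau)$ for the choice in Theorem 2. In particular, any guarantee for LRR that is proved by a dual certificate satisfying (5) becomes a guarantee for DFC-LRR.

## 4 Conclusion

We have found the optimal block size for DFC-LRR, removed the assumption that the clean and outlying spans are independent, and shown that dispersed outliers may greatly outnumber the inliers. We have also shown that DFC-LRR inherits recovery from LRR on every instance with a positive margin. We have not optimized the constants or the exponents in Theorem 5, and we do not know whether $K^4$ can be lowered to $K\log K$. As in [16], the inliers are assumed to be noiseless.

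## References

[1] R. Bhatia, C. Davis and A. McIntosh. Perturbation of spectral subspaces and solution of linear operator equations. *Linear Algebra Appl.*, 1983.

[2] C. Clum, D. G. Mixon, S. Villar and K. Xie. Sketch-and-solve approaches to k-means clustering by semidefinite programming. arXiv:2211.15744.

[3] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[4] C. W. Gear. Multibody grouping from motion images. *IJCV*, 1998.

[5] I. S. Gradshteyn and I. M. Ryzhik. *Table of Integrals, Series, and Products*.

[6] D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738.

[7] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

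[9] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 1983.

[10] G. Lerman, M. B. McCoy, J. A. Tropp and T. Zhang. Robust computation of linear models by convex relaxation. *Found. Comput. Math.*, 2015.

[11] X. Li and J. Haupt. Identifying outliers in large matrices via randomized adaptive compressive sampling. *IEEE Trans. Signal Process.*, 2015.

[12] G. Liu, Z. Lin and Y. Yu. Robust subspace segmentation by low-rank representation. *ICML*, 2010.

[13] G. Liu, H. Xu and S. Yan. Exact subspace segmentation and outlier detection by low-rank representation. *AISTATS*, 2012.

[14] D. G. Mixon and K. Xie. Sketching semidefinite programs for faster clustering. arXiv:2008.04270.

[15] M. Rahmani and G. Atia. Randomized robust subspace recovery for high dimensional data matrices. arXiv:1505.05901.

[16] A. Talwalkar, L. Mackey, Y. Mu, S.-F. Chang and M. I. Jordan. Distributed low-rank subspace segmentation. *ICCV*, 2013. arXiv:1304.5583.

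[17] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[18] H. Xu, C. Caramanis and S. Sanghavi. Robust PCA via outlier pursuit. *NIPS*, 2010.

[19] H. Zhang, Z. Lin, C. Zhang and E. Y. Chang. Exact recoverability of robust PCA via outlier pursuit with tight recovery bounds. *AAAI*, 2015.

## A Proof of Theorem 2

The proof combines a deterministic guarantee for one block (Sec. A.1) with tail bounds for column sampling (Sec. A.2). Throughout, $J$ indexes the first block and $C=M_J$. The subscripts "in" and "out" select the inlier and outlier columns of a matrix.

### A.1 Analysis of a Single Subproblem

**Theorem 6.** *Let $M$ be $\beta$-RWD, and let $\mathcal F,\tilde S,\Lambda$ be as in Definition 3. Suppose that $C_{\rm in}$ has rank $r$, and put*
$$\phi=\|V_{C_{\rm in}}^\top\|_{2,\infty}^2,\qquad a=|J\cap(\mathcal I\setminus\mathcal F)|+\Lambda^2\|\tilde S_{J\cap\mathcal F}\|^2 .$$
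*If $\lambda^2\|M\|^2a\le\frac13$ and $\lambda^2\|M\|^2>\frac32\big(\frac1\beta+\frac13\big)^2\phi$, then (3) is exact.*

The proof is given in Appendix B.

### A.2 Analysis of Column Sampling

The following bounds are standard. We derive the forms we need.

**Lemma 7.** *Let $D_1,\dots,D_n$ be symmetric $k\times k$ matrices. Let $J$ be a uniform $l$-subset of the indices, and put $\Phi=\sum_{j\in J}D_j$.*

*(a) If $0\preceq D_j\preceq bI$ and $\mathbb E\Phi=uI$, then $\mathbb P\{\lambda_{\min}(\Phi)\le u/2\}\le ke^{-u/(7b)}$.*

*(b) If $0\preceq D_j\preceq bI$, $u>0$ and $u\ge\|\mathbb E\Phi\|$, then $\mathbb P\{\|\Phi\|\ge3u/2\}\le u^{-1}\operatorname{tr}(\mathbb E\Phi)\,e^{-u/(10b)}$.*

*(c) If $\|D_j\|_F\le b$, then $\|\Phi-\mathbb E\Phi\|_F\le b\sqrt l\,\big(1+\sqrt{2\log(1/\delta)}\big)$ with probability at least $1-\delta$.*

*Proof.* The expectation of a convex function of $\Phi$ does not decrease when the indices are drawn with replacement ([8, Thm. 4], [6]). Combined with [17, Lemmas 3.4 and 5.8], this gives, in cases (a) and (b),
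$$\mathbb E\operatorname{tr}e^{\theta\Phi/b}\le\operatorname{tr}\exp\big((e^\theta-1)\mathbb E\Phi/b\big)\qquad(\theta\in\mathbb R).$$

For (a), use Markov's inequality with $\theta=-\log2$, and note that $(1-\log2)/2>1/7$.

For (b), take $\theta=\log\frac32$ and apply Markov's inequality to $\operatorname{tr}(e^{\theta\Phi/b}-I)$. By convexity of $x\mapsto e^{x/2b}-1$ on $[0,u]$, the probability is at most
$$\frac{\operatorname{tr}\mathbb E\Phi}{u}\cdot\frac{e^{u/2b}-1}{e^{3\theta u/2b}-1}\le\frac{\operatorname{tr}\mathbb E\Phi}{u}\,e^{-(3\theta-1)u/2b},$$
and $(3\theta-1)/2>1/10$.

For (c), consider $f=\|\Phi-\mathbb E\Phi\|_F$ under sampling with replacement. It has mean at most $b\sqrt l$ and bounded differences $2b$. Hence $\mathbb Ee^{\theta f}\le\exp(\theta b\sqrt l+\theta^2lb^2/2)$ for $\theta>0$. Since $e^{\theta f}$ is convex in $\Phi$, the same bound holds without replacement, and Markov's inequality gives (c). ∎

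### A.3 Proof of the DFC-LRR Guarantee

Let $v_j$ be the $j$th column of $V_{L_0}^\top$. Apply Lemma 7(a) with $D_j=v_jv_j^\top$, $b=\mu_0r/n$ and $u=l/n$. Except with probability $re^{-l/(7\mu_0r)}$, we have $\Phi\succeq\frac l{2n}I$. On this event $C_{\rm in}$ has rank $r$ and
$$\phi=\max_{j\in J}v_j^\top\Phi^{-1}v_j\le2\mu_0r/l.$$
Consequently
$$\tfrac32\big(\tfrac1\beta+\tfrac13\big)^2\phi\le\frac1{6\gamma^*l}<\frac9{49\tau l}=\lambda^2\|M\|^2 .$$

Next put $\alpha_1=|\mathcal I\setminus\mathcal F|/n$ and $\alpha_2=\Lambda^2\|\tilde S\|^2/n$, so that $\alpha_1+\alpha_2\le\tau$. Apply Lemma 7(b) twice, with $b=\Lambda^2$:

- to the scalars $D_j=\mathbf 1\{j\in\mathcal I\setminus\mathcal F\}$, with $u=(\alpha_1+\tau/10)l$;
- to the matrices $D_j=\mathbf 1\{j\in\mathcal F\}\,\Lambda^2\tilde s_j\tilde s_j^\top$, with $u=(\alpha_2+\tau/10)l$.

The two values of $\operatorname{tr}\mathbb E\Phi$ sum to at most $\Lambda^2\gamma l$. So, except with probability given by the second term of (4),
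$$a\le\tfrac32(\alpha_1+\alpha_2+\tau/5)\,l\le1.8\,\tau l .$$
Then $\lambda^2\|M\|^2a\le16.2/49<1/3$, and Theorem 6 applies. ∎

### A.4 Proof of Corollary 3

Let $n_o=\gamma n\ge16m$. With probability at least $1-2e^{-m/2}$, all $m$ singular values of $S_0$ lie within $2\sigma\sqrt m$ of $\sigma\sqrt{n_o}$ [3, Thm. II.13]. They then lie in $[\frac12\sigma\sqrt{n_o},\frac32\sigma\sqrt{n_o}]$.

*RWD.* Using $\|L_0\|_F^2\le r\|L_0\|^2$ and the hypotheses, with $c$ small,
$$\|S_0\|^2\le\frac94\cdot\frac\gamma{1-\gamma}\cdot\frac rm\,\|L_0\|^2\le\|L_0\|^2.$$
Thus $\|M\|\le\sqrt2\|L_0\|$. For $z\in\mathcal V$ put $q=(M^+)^\top z$. Then $M^\top q=z$ and $(L_0L_0^\top+S_0S_0^\top)q=Mz\in\mathcal L$, so $S_0S_0^\top q\in\mathcal L$. Writing $P_{\mathcal L}$ for the projector onto $\mathcal L$, we get
$$\|S_0^\top q\|^2=\langle S_0S_0^\top q,P_{\mathcal L}q\rangle\le\|S_0^\top q\|\,\|S_0\|\,\|P_{\mathcal L}q\|.$$
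Therefore
$$\|q\|\le3\|P_{\mathcal L}q\|\le\frac{3\chi_0\|L_0^\top q\|}{\|L_0\|}\le\frac{5\chi_0\|z\|}{\|M\|}.$$

*Dispersion.* Let $\mathcal F$ contain the outliers with $0.8m\sigma^2\le\|m_j\|^2\le1.2m\sigma^2$ and $\|P_{\mathcal L}m_j\|^2\le0.4m\sigma^2$. These make an angle of at least $45^\circ$ with $\mathcal L$, and $\Lambda\le4$. By chi-square tail bounds, each outlier misses $\mathcal F$ with probability exponentially small in $m$. By Markov's inequality, $|\mathcal I\setminus\mathcal F|\le n_o/m$ except with probability $c'e^{-cm}$. Also $\|\tilde S\|^2\le\|S_0\|^2/(0.8m\sigma^2)\le3n_o/m$. So we may take $\alpha=49\gamma/m$.

For small $c$, $\alpha\le(1-\gamma)/(800\chi_0^2\mu r)\le\gamma^*$. In particular $\gamma/\gamma^*\le m$, and (4) gives the stated block size. ∎

## B Proof of Theorem 6

Put $E=MV$, $R=(M^+)^\top V$ and $P=VV^\top$. Then $E$ is injective with range $\mathcal L$, and
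$$M^\top R=V,\qquad E^\top R=I,\qquad\|E\|\le\|M\| .$$
Sections B.1 and B.2 use only the assumption that $C_{\rm in}$ has rank $r$.

### B.1 The Oracle Problem

Let $X\in\mathbb R^{r\times l}$ minimize
$$\|X\|_*+\lambda\|C-EX\|_{2,1}\quad\text{subject to}\quad EX_{\rm in}=C_{\rm in}.$$
A minimizer exists by coercivity, and it has rank $r$. Define
$$A=(XX^\top)^{1/2},\qquad Y=A^{-1}X,$$
so that $YY^\top=I$. The nuclear norm is differentiable at $X$, with gradient $Y$.

For an outlier $j\in J$, the residual $m_j-Ex_j$ is nonzero because $m_j\notin\mathcal L$. Write it as $\nu_jh_j$ with $\nu_j>0$ and $\|h_j\|=1$, and let $H$ have columns $h_j$. Stationarity in $X_{\rm out}$ gives
$$Y_{\rm out}=\lambda E^\top H. \tag{6}$$

### B.2 Conditions for Optimality

**Lemma 8.** *Suppose that $\|M^\top Q\|\le1$ and $\|Q\|_{2,\infty}\le\lambda$, and that some feasible pair for (3) has objective value $\langle Q,C\rangle$. Then every solution $(Z,S)$ has $s_j=0$ whenever $\|q_j\|<\lambda$. Moreover, its column space lies in the left singular space of $M^\top Q$ for the singular value one.*

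*Proof.* Every feasible pair satisfies
$$\|Z\|_*+\lambda\|S\|_{2,1}\ge\langle M^\top Q,Z\rangle+\langle Q,S\rangle=\langle Q,C\rangle.$$
A solution must therefore attain equality in both terms. Equality for $S$ gives the first claim. Equality for $Z$ forces $u^\top M^\top Qv=1$ for each singular pair $(u,v)$ of $Z$ with nonzero singular value, which gives the second. ∎

**Lemma 9.** *Problem (3) is exact if some $Q$ satisfies*

*(a) $Q_{\rm out}=\lambda H$;*

*(b) $E^\top Q=Y$ and $QY^\top=R$;*

*(c) $W:=(I-P)M^\top Q$ has $\|W\|<1$;*

*(d) $\|Q_{\rm in}\|_{2,\infty}<\lambda$.*

*Proof.* By (b), $M^\top Q=VY+W$ and $WY^\top=(I-P)V=0$. Hence $M^\top QQ^\top M=P+WW^\top$. By (c), $M^\top Q$ has norm one and its top left singular space is $\mathcal V$.

The feasible pair $(VX,C-EX)$ has objective value
$$\langle Y,X\rangle+\langle Q,C-EX\rangle=\langle Q,C\rangle.$$
By Lemma 8, every solution has $S_{\rm in}=0$ and column space contained in $\mathcal V$. The containment is an equality because $MZ_{\rm in}=C_{\rm in}$ has rank $r$. Finally, $Mz_j\in\mathcal L$ for all $j$, so $s_j\neq0$ at every outlier. ∎

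### B.3 Bounding the Residual Directions

The matrix $H$ depends on the unknown oracle solution. We bound it in terms of the data by a Fourier representation of a Schur multiplier, a classical device (see [1]).

**Lemma 10.** *Let $B\succeq0$ and $T,\bar\nu>0$, and let $\nu_1,\dots,\nu_k\in[\bar\nu e^{-T/2},\bar\nu e^{T/2}]$. For any real matrix $F=[f_1,\dots,f_k]$, the matrix with columns $\nu_j(B+\nu_jI)^{-1}f_j$ has norm at most*
$$\Big(1+\frac2\pi+\frac2\pi\log\Big(1+\frac T{2\pi}\Big)\Big)\|F\|.$$

*Proof.* By continuity we may assume $B\succ0$. Put $G=\log(\bar\nu B^{-1})$ and $w_j=\log(\nu_j/\bar\nu)$. Then $\nu_j(B+\nu_jI)^{-1}=\psi(G+w_jI)$, where, by [5, 3.981.1],
$$\psi(w)=\frac1{1+e^{-w}}=\frac12+\int_0^\infty\frac{\sin(wy)}{\sinh(\pi y)}\,dy .$$
The matrix in question therefore equals
$$\psi(G)F+\operatorname{Im}\int_0^\infty e^{iyG}\,F\operatorname{diag}(e^{iyw_j}-1)\,\frac{dy}{\sinh(\pi y)},$$
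with the imaginary part taken entrywise. Here $\|\psi(G)\|\le1$, the matrix $e^{iyG}$ is unitary, and the diagonal factor has norm at most $\min\{2,yT/2\}$. Splitting the integral at $y=4/T$ gives
$$\int_0^\infty\frac{\min\{2,yT/2\}}{\sinh(\pi y)}\,dy\le\frac2\pi+\frac2\pi\log\coth\frac{2\pi}T .$$
The inequality $\coth x\le1+1/x$ completes the proof. ∎

**Lemma 11.** $\|H\|^2\le a$.

*Proof.* Put $B=\lambda EAE^\top\succeq0$. By (6), each outlier has $Ex_j=EAy_j=Bh_j$, so
$$m_j=(B+\nu_jI)h_j .$$
Pairing with $h_j$ gives $\nu_j\le\|m_j\|$. For $j\in\mathcal F$ we also have $\nu_j\ge\operatorname{dist}(m_j,\mathcal L)\ge\|m_j\|/\sqrt2$.

Now write
$$h_j=\frac{\|m_j\|}{\nu_j}\cdot\nu_j(B+\nu_jI)^{-1}\tilde s_j\qquad(j\in J\cap\mathcal F).$$
The scalar factors are at most $\sqrt2$, and Lemma 10 applies with $T=\log(\sqrt2\kappa)$. Since $1+T/2\pi\le1.06(1+\log\kappa)$, the constant in that lemma is at most $\Lambda/\sqrt2$. Hence $\|H_{J\cap\mathcal F}\|\le\Lambda\|\tilde S_{J\cap\mathcal F}\|$. Each remaining column is a unit vector and adds at most one to $\|HH^\top\|$. ∎

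### B.4 Constructing a Dual Certificate

Lemma 11 gives $\lambda^2\|M\|^2\|H\|^2\le1/3$. By (6), $\|Y_{\rm out}\|^2\le1/3$, so
$$\Gamma:=Y_{\rm in}Y_{\rm in}^\top=I-Y_{\rm out}Y_{\rm out}^\top\succeq\tfrac23I .$$
We use the following closed form of the certificate of [13], in which $\mathcal V$ replaces the row space of $L_0$:
$$Q_{\rm out}=\lambda H,\qquad Q_{\rm in}=(R-\lambda HY_{\rm out}^\top)\,\Gamma^{-1}Y_{\rm in}.$$

Condition (a) of Lemma 9 holds by definition. Condition (b) follows from (6), $E^\top R=I$ and the two expressions for $\Gamma$.

For (c), note that $W_{\rm out}=\lambda(I-P)M^\top H$ and $W_{\rm in}=-W_{\rm out}Y_{\rm out}^\top\Gamma^{-1}Y_{\rm in}$. Thus
$$\|W\|^2\le\tfrac13+\tfrac13\cdot\tfrac13\cdot\tfrac32=\tfrac12 .$$

For (d), the rows of $\Gamma^{-1/2}Y_{\rm in}$ form an orthonormal basis of the row space of $C_{\rm in}$. Its columns therefore have squared norm at most $\phi$. For each inlier,
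$$\|q_j\|\le\big(\|R\|+\lambda\|H\|\|Y_{\rm out}\|\big)\sqrt{3\phi/2}\le\frac{1/\beta+1/3}{\|M\|}\sqrt{3\phi/2}<\lambda .$$
Lemma 9 now proves Theorem 6. ∎

## C Proof of Theorem 4

### C.1 The Construction

Put $p=1/(\mu_0r)\le1/2$ and $p_o=\gamma^*/9$. Take $n$ divisible by $l$ and such that $pn$ and $p_on$ are integers. Divide the indices into $r-1$ inlier groups of size $pn$, $d$ outlier groups of size $p_on$, and one last inlier group containing the rest. The last group has size at least $pn$, because $\gamma\le1-1/\mu_0$.

Let group $g$ have size $N_g$ and normalized indicator vector $u_g\in\mathbb R^n$. With $e_g$ the standard basis of $\mathbb R^{r+d}$, set
$$M=\sum_g\sigma_ge_gu_g^\top,$$
where $\sigma_g=\beta$ for inlier groups and $\sigma_g=1$ for outlier groups.

Then (2) holds, $\mathcal V$ is spanned by the inlier vectors $u_g$, $L_0$ is $(\mu_0,r)$-coherent, and $M$ is $\beta$-RWD. Taking $\mathcal F=\mathcal I$ gives $\Lambda=3$ and $\Lambda^2\|\tilde S\|^2=9p_on=\gamma^*n$. For $d=1$ we have $\gamma\le\beta^2/(162\mu_0r)<\gamma_0$. This proves part 1.

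### C.2 Solving the Subproblem

Let $k_g$ be the number of columns of group $g$ in the first block. For each such column put
$$q_j=\min\{\lambda,\ 1/(\sigma_g\sqrt{k_g})\}\,e_g.$$
The matrix $M^\top Q$ has left singular vectors $u_g$, with singular values $\min\{\lambda\sigma_g\sqrt{k_g},1\}$.

If $\lambda\sigma_g\sqrt{k_g}\ge1$, represent the columns of group $g$ by $z_j=u_g/\sqrt{N_g}$. Otherwise place them in $S$. This feasible pair has objective value
$$\sum_g\min\big\{\sqrt{k_g/N_g},\ \lambda k_g\sigma_g/\sqrt{N_g}\big\}=\langle Q,C\rangle .$$

Lemma 8 therefore applies to every solution. An inlier group with $\lambda\beta\sqrt{k_g}<1$ has $u_g$ orthogonal to the column space of $Z$. An outlier group with $\lambda\sqrt{k_g}>1$ has $Mz_j=m_j\notin\mathcal L$ for its columns in the block. In either case the column space is not $\mathcal V$. Thus, whatever $\lambda$ is, recovery fails on each of the events
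$$\mathcal E_1=\{k_g=0\text{ for some inlier group }g\},\qquad\mathcal E_2=\{k_g>\beta^2k_1\text{ for some outlier group }g\},$$
where group 1 is an inlier group of size $pn$.

### C.3 The Probability of Failure

As $n\to\infty$, the counts $(k_g)$ converge in distribution to a multinomial vector. It suffices to prove the two bounds for that limit, with $1/4$ in place of $1/5$.

Multinomial counts are negatively associated [9]: increasing functions of disjoint sets of coordinates have nonpositive covariance. Using $(1-p)^l\ge e^{-2pl}$, we obtain
$$\mathbb P(\mathcal E_1)\ge1-\big(1-(1-p)^l\big)^{r-1}\ge\tfrac12\min\{1,(r-1)e^{-2pl}\}.$$

Now let $l\ge1/\gamma^*$ and $x=\lceil64\gamma^*l\rceil$. Since $2\beta^2p\le64\gamma^*\le2p\le1$, we have $2\beta^2pl\le x\le\min\{l,65\gamma^*l\}$. For each outlier group,
$$\mathbb P\{k_g\ge x\}\ge(p_ol/x)^x(1-p_o)^l\ge585^{-65\gamma^*l}e^{-2\gamma^*l/9}\ge e^{-415\gamma^*l}.$$
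By negative association, some outlier group has $k_g\ge x$ with probability at least $\frac12\min\{1,de^{-415\gamma^*l}\}$. By Markov's inequality, $k_1<2pl$ with probability at least $1/2$. The first event is increasing in the outlier counts and the second is decreasing in $k_1$, so they are nonnegatively correlated. Together they imply $\mathcal E_2$. ∎

## D Proof of Theorem 5

We restrict the certificate of LRR to the block and show that the block's oracle solution is close to the restricted LRR solution. We then repair the certificate so that Lemma 9 applies.

Rescale so that $\|M\|=1$; then $\lambda^2l=K$. Denote the certificate of Definition 4 by $Q^0$. We may project its columns onto the range of $M$, since this preserves all the conditions.

Write $\hat Z=VX^0$ and $X^0=A^0Y^0$ with $A^0=(X^0X^{0\top})^{1/2}$. Then $VY^0=U\bar V^\top$, and Definition 4 gives
$$E^\top Q^0=Y^0,\qquad Q^0Y^{0\top}=R,\qquad Y^0_{\rm in}Y^{0\top}_{\rm in}\succeq\epsilon I,\qquad\|(I-P)M^\top Q^0\|\le1-\epsilon .$$
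Since $\|Q^0\|_F^2\le K$, it follows that $K\ge r\ge1$ and $\|R\|\le\sqrt K$.

The condition number of $A^0$ is $\chi$. Under (2) we have $EV^\top=L_0$, so $X^0_{\rm in}X^{0\top}_{\rm in}=I$. Then $(A^0)^{-2}=Y^0_{\rm in}Y^{0\top}_{\rm in}$ lies between $\epsilon I$ and $I$, which proves $\chi\le\epsilon^{-1/2}$.

Fix the parameters
$$\omega=\epsilon^2/50,\qquad\xi=\omega^2/K,\qquad\zeta=\tfrac12\xi\sqrt{\epsilon/\chi}.$$
They satisfy $\zeta\le\sqrt K\xi\le\omega\le\epsilon/50$.

### D.1 Restricting the Certificate

Define
$$Q'=\sqrt{n/l}\;Q^0_J,\qquad Y'=E^\top Q',\qquad A'=\sqrt{l/n}\;A^0,\qquad X'=X^0_J=A'Y'.$$
Then $EX'_{\rm in}=C_{\rm in}$ and $Q'_{\rm out}=\lambda H'$, where $H'$ consists of the normalized columns of $C_{\rm out}-EX'_{\rm out}$.

Apply Lemma 7(c), with $b=K/l$, to the matrices $\frac nlq^0_jq_j^{0\top}$, once for the inliers and once for the outliers. The assumed block size ensures that, with probability at least $1-\delta$, both sums are within $\zeta/2$ of their means in Frobenius norm. We work on this event from now on. Multiplying by the contractions $E$ and $M(I-P)$ gives
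$$\|Y'Y'^\top-I\|_F\le\zeta,\qquad Y'_{\rm in}Y'^\top_{\rm in}\succeq\tfrac\epsilon2I,\qquad\|Q'Y'^\top-R\|\le\zeta, \tag{7}$$
and
$$\|(I-P)M^\top Q'\|\le\sqrt{(1-\epsilon)^2+\zeta}\le1-\epsilon/2. \tag{8}$$
In particular $C_{\rm in}$ has rank $r$. Let $X,A,Y,H$ be the oracle quantities of Sec. B.1, and put $\Delta=Y-Y'$.

### D.2 Stability of the Oracle Solution

**Lemma 12.** $\|\Delta\|_F\le\xi$.

*Proof.* The matrices $X$ and $X'$ agree on the inliers. For an outlier with residuals $s_j=m_j-Ex_j$ and $s_j'=m_j-Ex_j'$, equation (6) and its analogue for $Y'$ give
$$\langle y_j-y_j',x_j-x_j'\rangle=-\lambda\langle h_j-h_j',s_j-s_j'\rangle\le0 .$$
Summing over the columns and using the symmetry of $A-A'$,
$$0\ge2\langle\Delta,AY-A'Y'\rangle=\langle\Delta,(A+A')\Delta\rangle+\langle A-A',\,I-Y'Y'^\top\rangle .$$
Put $\rho^2=\langle\Delta,(A+A')\Delta\rangle$. By (7), $\rho^2\le\zeta\|A-A'\|_F$.

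The identity $AY_{\rm in}=A'Y'_{\rm in}$ reads $(A-A')Y'_{\rm in}=-A\Delta_{\rm in}$. With (7), this yields $\|A-A'\|_F\le\rho\sqrt{2\|A\|/\epsilon}$. Combining the two inequalities,
$$\rho\le\zeta\sqrt{2\|A\|/\epsilon},\qquad\|A-A'\|\le2\zeta\|A\|/\epsilon\le\|A\|/2 .$$
Hence $\|A\|\le2\|A'\|$, and
$$\|\Delta\|_F^2\le\rho^2\|A'^{-1}\|\le4\chi\zeta^2/\epsilon=\xi^2. \qquad ∎$$

**Lemma 13.** *Let $\Gamma=Y_{\rm in}Y_{\rm in}^\top$. Then $\Gamma\succeq\frac\epsilon4I$ and $\lambda\|H-H'\|_F\le2\omega$. For each inlier in the block, $\|y_j-y_j'\|\le2\xi\lambda/\epsilon$ and $\|y_j\|\le2\lambda$.*

*Proof.* The smallest singular value of $Y_{\rm in}$ is at least $\sqrt{\epsilon/2}-\xi\ge\sqrt\epsilon/2$, which gives the first claim.

Since $\Delta_{\rm in}=(A^{-1}A'-I)Y'_{\rm in}$, we have $\|A^{-1}A'-I\|\le\xi\sqrt{2/\epsilon}\le2\xi/\epsilon$. Together with $\|y_j'\|\le\|q_j'\|\le\lambda$, this gives the bounds for the inliers.

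For an outlier, let $g_j=P_{\mathcal L}h_j$ and $g_j'=P_{\mathcal L}h_j'$. The components of the unit vectors $h_j$ and $h_j'$ orthogonal to $\mathcal L$ are positive multiples of the same vector $(I-P_{\mathcal L})m_j$. Using $(x-y)^2\le|x^2-y^2|$ for their lengths,
$$\|h_j-h_j'\|^2\le\|g_j-g_j'\|^2+\big|\|g_j\|^2-\|g_j'\|^2\big|\le4\|g_j-g_j'\| .$$
Moreover $E^\top\big(\lambda(h_j-h_j')-R(y_j-y_j')\big)=0$, so $\lambda(g_j-g_j')=P_{\mathcal L}R(y_j-y_j')$. By Cauchy–Schwarz,
$$\lambda^2\|H-H'\|_F^2\le4\lambda\sqrt l\,\|R\|\,\|\Delta\|_F\le4K\xi=4\omega^2. \qquad ∎$$

### D.3 Repairing the Certificate

Define $\tilde Q$ by $\tilde Q_{\rm in}=Q'_{\rm in}+R\Delta_{\rm in}$ and $\tilde Q_{\rm out}=\lambda H$. Then $E^\top\tilde Q=Y$ and $\|\tilde Q-Q'\|\le\sqrt K\xi+2\omega\le3\omega$.

The remaining defect is
$$N:=R-\tilde QY^\top=(R-Q'Y'^\top)-Q'\Delta^\top-(\tilde Q-Q')Y^\top .$$
It satisfies $E^\top N=I-YY^\top=0$. Since $\|Q'\|\le\sqrt K$, it also satisfies $\|N\|\le\zeta+\sqrt K\xi+3\omega\le5\omega$.

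Finally, set
$$Q_{\rm in}=\tilde Q_{\rm in}+N\Gamma^{-1}Y_{\rm in},\qquad Q_{\rm out}=\lambda H .$$
Conditions (a) and (b) of Lemma 9 hold by construction. For (c), inequality (8) and Lemma 13 give
$$\|(I-P)M^\top Q\|\le1-\frac\epsilon2+3\omega+\frac{10\omega}{\sqrt\epsilon}<1 .$$
For (d), each inlier satisfies
$$\|q_j\|\le(1-\epsilon)\lambda+\frac{2\sqrt K\xi\lambda}\epsilon+5\omega\cdot\frac4\epsilon\cdot2\lambda\le\Big(1-\epsilon+\frac{42\omega}\epsilon\Big)\lambda<\lambda .$$
By Lemma 9 the first subproblem is exact, which proves Theorem 5. ∎
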